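# Sample deconvolution from biological noise: solvability, accuracy and the minimal number of samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean expression levels of mixed samples determine the underlying cell types only up to a linear transformation. This ambiguity is usually removed with marker genes, nearly pure samples, a reference or a prior. We determine when the biological fluctuations of the cell types remove it instead, allowing unknown correlations between cell types. For Gaussian fluctuations whose amplitudes vary freely between genes, and without marker genes, there are only two cases. If the algebraic relations among the covariances are preserved by a shear, no estimator is consistent. Otherwise a single algorithm, which knows none of these relations, is asymptotically as accurate as if a perfect reference were available. We also find the exact number of samples needed to unmix $n\ge4$ uncorrelated cell types with arbitrary gene-specific means, variances and technical noise. It is $2n+1$.

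## I. Introduction

A bulk measurement of gene expression pools the cell types of a tissue. If sample $\mu$ contains a fraction $p_a^\mu$ of cell type $a$, and this type expresses gene $i$ at mean level $x_i^a\ge0$, one measures
$$X_i^\mu=\sum_{a=1}^n p_a^\mu x_i^a+\xi_i^\mu,\qquad \mu\le M,\quad i\le N. \tag{1}$$
The vectors $p^\mu$ lie in the probability simplex $\Delta$ and form the rows of a matrix $P$. Riedel and Berg [1] asked when both factors can be learned from the variation between samples, and how well. They obtained the necessary condition $M>n$ by counting variables. They then computed the error in an annealed approximation, for Gaussian priors and residuals of constant variance.

With constant variance there is an obstruction that no number of samples overcomes. For every invertible matrix $A$ with $A\mathbf 1=\mathbf 1$, the substitution
$$p^\mu\mapsto A^{\mathsf T}p^\mu,\qquad x_i\mapsto A^{-1}x_i \tag{2}$$
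leaves the data unchanged. Reference-free methods therefore generally return linear combinations of the proportions [2].

One way to select $A$ uses the positivity constraints, through marker genes or samples scattered towards the boundary of $\Delta$ [3–5]. Another uses a known distribution of the proportions [6]. For known priors, the optimal error for the product of the factors is known rigorously [7]. Limit laws for the proportions are available when a reference is given [8].

We use the residuals instead. Part of $\xi$ is biological, as noted in [1], and that part is mixed with the same proportions as the signal. Its variance is therefore quadratic in $p^\mu$. For uncorrelated cell types this is the normal compositional model of remote sensing [9] and the model underlying tensor composition analysis [10]. Identifiability in a related Gaussian model is studied in [11]. The idea that changing variances can fix a mixing matrix comes from econometrics and source separation [12]. Here, however, the sources may be correlated in an unknown way, each gene has its own parameters, and each gene is observed only once in each sample.

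We prove two results. Theorem 1 gives a necessary and sufficient condition for deconvolution, and shows that under this condition the absence of a reference costs nothing to leading order. Theorem 2 gives the minimal number of samples. We know of no earlier version of either statement. Both apply when all proportions lie in an arbitrarily small region in the interior of $\Delta$.

A count suggests the second answer. For uncorrelated cell types, the means of a gene across samples lie in an $n$-dimensional space, and its variances lie in an $(n+1)$-dimensional space. A candidate column of $P$ must lie in the first space, with its entrywise square in the second. Up to scale this gives $M$ equations for $2n$ unknowns. The difficulty is to find the two spaces, since at $M=2n+1$ each gene brings as many new unknowns as measurements.

## II. Noise model for sample deconvolution

The levels of gene $i$ in the $n$ cell types fluctuate from sample to sample, with mean $x_i$ and covariance matrix $S_i$. The measurement adds technical noise of variance $\tau_i\ge0$. We take the residuals in (1) to be independent and centred, with
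$$\operatorname{Var}\xi_i^\mu=(p^\mu)^{\mathsf T}K_i\,p^\mu,\qquad K_i=S_i+\tau_i\mathbf 1\mathbf 1^{\mathsf T}. \tag{3}$$
Only $n$ is known to the observer. Cell types can be recovered at best up to relabelling.

In Sections III and IV we have $n\ge2$, the residuals are Gaussian, and $\tau_i=\tau$ is constant. We make three assumptions there.

* **(A1)** The $p^\mu$ are independent draws from a law $\nu$ with a density on $\Delta$.
* **(A2)** Independently, the $(x_i,S_i)$ are independent draws from a compactly supported law $G$. The matrix $S$ is positive definite on the support, and $\mathbb E\,xx^{\mathsf T}$ is invertible.
* **(A3)** Let $\mathcal V$ be the common zero set of all polynomials that vanish almost surely at $S$. Then $D\mathcal VD=\mathcal V$ for every positive diagonal matrix $D$.

Assumption (A3) says that the amplitudes of the fluctuations vary freely between genes. It holds whenever the $n$ standard deviations have a density given the correlation matrix $R$. Indeed, a polynomial that vanishes at $DRD$ for a set of $D$ of positive measure vanishes for all $D$. No restriction is placed on the law of $R$.

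We write $\langle\cdot\rangle$ for an average over samples or genes, and $E_{ab}$ for a matrix unit.

## III. Symmetries and theoretical reconstruction accuracy

For $a\ne b$, a *shear* is the family of maps
$$S\mapsto(I+tE_{ab})\,S\,(I+tE_{ab})^{\mathsf T},\qquad t\in\mathbb R .$$
It adds a multiple of the fluctuation of type $b$ to that of type $a$. We call $G$ *rigid* if there is no pair $a\ne b$ for which all these maps preserve $\mathcal V$.

Our benchmarks for accuracy are the Fisher informations
$$J_i=\int\frac{pp^{\mathsf T}}{p^{\mathsf T}K_ip}\,d\nu(p),\qquad 
F(p)=\int\left[\frac{xx^{\mathsf T}}{p^{\mathsf T}Kp}+\frac{2Kpp^{\mathsf T}K}{(p^{\mathsf T}Kp)^2}\right]dG .$$
The first is the information per sample about $x_i$ when all proportions and variances are known. The second, restricted to the plane $\mathbf 1^\perp$, is the information per gene about $p$ when all $x_i$ and $K_i$ are known.

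**Theorem 1.** *Assume (A1)–(A3).*

*(a) Suppose that $G$ is not rigid and that the $x^a$ are bounded away from zero. Then a second model satisfying (A1)–(A3) generates the same data. Its proportions stay at positive mean squared distance from every relabelling of the true ones, so no estimator is consistent in both models.*

*(b) There is an algorithm, using only $n$ and the data, with the following property. Let $G$ be rigid, and let $M\to\infty$ with $M=o(N^2)$. For almost every realization of the parameters, after one relabelling of the output, every fixed gene satisfies*
$$\sqrt M\,(\hat x_i-x_i)\Rightarrow\mathcal N(0,J_i^{-1}).$$
*If also $N=o(M^2)$, then under the same relabelling every fixed sample satisfies*
$$\sqrt N\,(\hat p^\mu-p^\mu)\Rightarrow\mathcal N\big(0,F(p^\mu)^{-1}\big)\quad\text{on }\mathbf 1^\perp .$$

In particular, for $M=\alpha N$ both Cramér–Rao bounds are attained at once. Three examples show the scope of rigidity.

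*Common correlations.* Let all genes share an unknown correlation matrix $R$, and let the standard deviations have a density. This includes uncorrelated cell types. It also includes multiplicative noise, $S=\operatorname{diag}(x)\Phi\operatorname{diag}(x)$ with any $\Phi\succ0$, when $x$ has a density. On $\mathcal V$ we have $S_{ab}^2=R_{ab}^2S_{aa}S_{bb}$, whereas a shear drives the correlation of $a$ and $b$ to $1$ as $t\to\infty$. So $G$ is rigid, already for $n=2$.

*A donor effect.* Let $n\ge4$ and $S=\operatorname{diag}(\psi)+\lambda\lambda^{\mathsf T}$, where $(\psi,\lambda)$ has a density. Every gene now has its own correlations. For distinct $a,b,c,d$ we have $S_{ab}S_{cd}-S_{ac}S_{bd}=0$ on $\mathcal V$. A shear changes this expression by $t\psi_b\lambda_c\lambda_d$, so $G$ is rigid.

*Sparse correlations.* Let the off-diagonal entries of $S$ vanish outside the edges of an unknown graph, and let the remaining entries have a density. A shear changes $S_{ac}$ by $tS_{bc}$ for $c\neq a$. Hence $G$ is rigid exactly when no closed neighbourhood of a vertex contains that of another vertex. The symmetry group in this case was found in [13].

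**Proof of Theorem 1(a).** Let the shear $(a,b)$ preserve $\mathcal V$. For small $t>0$ put
$$A=(I+tE_{ab})(I-tE_{aa})=I+t(E_{ab}-E_{aa}),$$
so that $A\mathbf 1=\mathbf 1$. Apply (2) together with $S\mapsto A^{-1}SA^{-\mathsf T}$. All means and variances of the data are unchanged.

The map $A^{\mathsf T}$ moves a fraction $t$ of $p_a$ to $p_b$, so (A1) persists. The new concentrations are positive for small $t$, which gives (A2). Both factors of $A$ preserve $\mathcal V$, which gives (A3). Finally, $A$ is not a permutation matrix and $\int pp^{\mathsf T}d\nu$ is invertible. Thus $\int|A^{\mathsf T}p-\pi p|^2d\nu>0$ for every permutation matrix $\pi$. ∎

For part (b) we recover the cell types as eigenvectors of the symmetries of the noise. Finding hidden coordinates from the symmetry algebra of given polynomials is a known device in algebraic computation [14].

For a bounded random symmetric matrix $K$, let $\mathcal I_k(K)$ be the space of polynomials of degree at most $k$ that vanish almost surely at $K$. For a matrix $U$ and a symmetric matrix $B$, let $\partial_{U,B}$ denote differentiation along the vector field $K\mapsto UK+KU^{\mathsf T}+B$. Define
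$$\mathfrak g_k(K)=\{(U,B):\ \partial_{U,B}\,\mathcal I_k(K)\subset\mathcal I_k(K)\},$$
and let $\mathfrak h_k(K)$ be the projection of this space onto the $U$ component.

**Lemma 1.** *Assume (A3), let $A$ be invertible, and let $K=S+\tau\mathbf 1\mathbf 1^{\mathsf T}$. Then $\mathfrak h_k(AKA^{\mathsf T})$ contains $\{ADA^{-1}:D\text{ diagonal}\}$. If $G$ is rigid, the two spaces are equal for all large $k$.*

*Proof.* An invertible affine map $S\mapsto ASA^{\mathsf T}+B_0$ carries $\mathcal I_k$ and $\mathfrak g_k$ isomorphically onto their counterparts, and sends $U$ to $AUA^{-1}$. So it suffices to treat $S$ itself. Differentiating (A3) shows that $(D,0)\in\mathfrak g_k(S)$ for diagonal $D$.

By (A3), $\mathfrak g_k(S)$ is also invariant under $(U,B)\mapsto(DUD^{-1},DBD)$ for positive diagonal $D$. This action multiplies $U_{ab}$ by $D_a/D_b$ and $B_{ab}$ by $D_aD_b$. An invariant subspace is the sum of its intersections with the joint eigenspaces. For $a\ne b$, the eigenspace of $D_a/D_b$ is spanned by $(E_{ab},0)$. Hence, if $\mathfrak h_k(S)$ contains a non-diagonal matrix, some $(E_{ab},0)$ with $a\neq b$ lies in $\mathfrak g_k(S)$.

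The spaces $\mathfrak g_k$ decrease with $k$, because $\partial_{U,B}$ does not raise degrees. If every $\mathfrak h_k(S)$ contained a non-diagonal matrix, one pair $(E_{ab},0)$ would therefore lie in all $\mathfrak g_k(S)$. Exponentiating on each finite-dimensional space $\mathcal I_k(S)$ would show that this shear preserves $\mathcal V$. ∎

## IV. A reference-free deconvolution algorithm

Put
$$N_0=\lceil N^{1/2}\max(M,N)^{1/4}\rceil,\qquad \varepsilon=1/M+1/N_0 .$$
When $M\to\infty$ and $M=o(N^2)$, we have $N_0=o(N)$ and $\varepsilon=o(M^{-1/2})$. If also $N=o(M^2)$, then $\varepsilon=o(N^{-1/2})$. Note that $(MN_0)^{-1/2}\le\varepsilon$.

A *pilot run* has four steps.

1. Set aside the first $n$ samples, and let $X_i^\circ\in\mathbb R^n$ be their values for gene $i$. For every other sample compute $u^\mu=N_0^{-1}\sum_{i\le N_0}X_i^\circ X_i^\mu$. Then set aside these $N_0$ genes.
2. For every remaining gene, regress $X_i^\mu$ on $u^\mu$ by least squares, with coefficient vector $y_i$. Fit the squared residuals by a quadratic form $u^{\mathsf T}Q_iu$, again by least squares.
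3. For $k=1,2,\dots$, estimate $\mathcal I_k$ by the kernel of $\langle m_k(Q_i)m_k(Q_i)^{\mathsf T}\rangle$, where $m_k$ lists the monomials of degree at most $k$. With $\Pi$ the projector onto this kernel, estimate $\mathfrak g_k$ by the kernel of $(U,B)\mapsto(I-\Pi)\partial_{U,B}\Pi$. Project to estimate $\mathfrak h_k$. In each kernel or range, treat singular values below $\sqrt\varepsilon$ as zero. Stop when the estimate of $\mathfrak h_k$ has dimension $n$.
4. Project a random Gaussian matrix onto this space and take its eigenvectors. Scale them so that their sum is the coefficient vector in the regression of the constant $1$ on $u^\mu$. With these vectors as the columns of $\hat A$, output
$$\tilde p^\mu=\hat A^{\mathsf T}u^\mu,\qquad \tilde x_i=\hat A^{-1}y_i,\qquad \tilde K_i=\hat A^{-1}Q_i\hat A^{-\mathsf T}.$$

If a step is undefined, or $k$ exceeds $\log N$, the output is arbitrary.

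We make pilot runs on the even genes, the odd genes, the even samples and the odd samples. Their labels are matched to those of a run on the full data, by least squares comparison of the $\tilde x_i$. The final estimates use one Fisher scoring step, in the manner of Le Cam [15].

* For gene $i$, take $\tilde p$ from the run on the half of the genes not containing $i$. Repeat step 2 with $\tilde p$ in place of $u$, and make one scoring step in $(x_i,K_i)$.
* For sample $\mu$, take $(\tilde x,\tilde K)$ from the run on the half of the samples not containing $\mu$. Regress $X^\mu_i$ on $\tilde x_i$, project onto the plane $\sum_ap_a=1$, and make one scoring step in that plane.

The proof below shows that, with probability tending to one, step 3 stops at a degree depending only on $G$. For fixed $n$ and $G$ the work is then $O(MN)$.

For the analysis we condition on the parameters. Almost surely their empirical laws converge to $\nu$ and $G$, also along even and odd indices, and any $n$ of the $p^\mu$ are linearly independent.

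Call an array of random vectors $(e_j)$ *small* if $\langle b_jf(e_j)\rangle=O_P(\varepsilon)$ for every non-constant monomial $f$ and every bounded deterministic array $(b_j)$. Call it *uniformly small* if in addition $\max_j|e_j|\to0$ in probability.

**Lemma 2.** *Let $z^\mu=p^\mu+e^\mu$, where $(e^\mu)$ is uniformly small and independent of the data of a set of at least $N_0$ genes. Perform step 2 on these genes with regressors $z^\mu$, and let $\zeta_i$ be the error in $(x_i,K_i)$. Then each $\zeta_i$ is $O_P(M^{-1/2})$ and the array $(\zeta_i)$ is small. It is uniformly small if $N=O(M^2)$.*

*Proof.* Condition on $e$. The following bounds are uniform in $i$, with constants that are $O_P(1)$.

Let $Z$ have rows $z^\mu$. By smallness and (A1), the Gram matrices of both regressions converge to invertible limits, and $Z^{\mathsf T}(P-Z)/M=O(\varepsilon)$. The error of the first regression is
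$$(Z^{\mathsf T}Z)^{-1}Z^{\mathsf T}\big[(P-Z)x_i+\xi_i\big].$$
It has mean $O(\varepsilon)$ and variance $O(1/M)$.

The residual vector is $r=(I-\Pi_Z)[(P-Z)x_i+\xi_i]$, where the projector $\Pi_Z$ has entries $O(1/M)$. Thus $r$ is Gaussian with $|\mathbb Er|^2=O(M\varepsilon)$. Its covariance has bounded norm and diagonal entries $(p^\mu)^{\mathsf T}K_ip^\mu+O(1/M)$.

Up to the inverse Gram matrix, the error of the second regression is
$$\big\langle z^\mu(z^\mu)^{\mathsf T}\big[r_\mu^2-(z^\mu)^{\mathsf T}K_iz^\mu\big]\big\rangle .$$
Its mean is $O(\varepsilon)$, by the bounds on $r$ and the smallness of $e$. Each entry is a constant plus $M^{-1}r^{\mathsf T}Br$ with $B$ bounded and diagonal, so its variance is $O(1/M)$.

Higher moments of a Gaussian polynomial of degree two are controlled by its second moment (hypercontractivity). Hence the $\zeta_i$ are conditionally independent, with $|\mathbb E\zeta_i|=O(\varepsilon)$ and $\mathbb E|\zeta_i|^l=O(M^{-l/2})$ for each $l$. Linear averages are then $O_P(\varepsilon+(MN_0)^{-1/2})$, and averages of higher monomials are $O_P(1/M)$. A union bound with $l=6$ gives the last claim. ∎

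**Lemma 3.** *Let $Y_1,\dots,Y_L$ be independent Gaussian variables whose mean and variance are fixed polynomials in a parameter $\beta$ and bounded covariates $z_j$. Suppose that the variances are bounded below, and that the average Fisher information for $\beta$ tends to an invertible matrix $\mathcal F$. Let $e_j=\tilde z_j-z_j$ be uniformly small and independent of $Y$, and let $\varepsilon=o(L^{-1/2})$. If $\tilde\beta-\beta=O_P(L^{-1/2})$, then one scoring step from $\tilde\beta$ with covariates $\tilde z_j$ gives $\sqrt L(\hat\beta-\beta)\Rightarrow\mathcal N(0,\mathcal F^{-1})$.*

*Proof.* The score $\psi(Y;\beta,z)$ is quadratic in $Y$, with coefficients that are smooth near the true values. Write $\Psi(\beta,z)=\langle\psi(Y_j;\beta,z_j)\rangle$ and $D_j=\partial_z\psi(Y_j;\beta,z_j)$. Then
$$\Psi(\beta,\tilde z)-\Psi(\beta,z)=\langle(\mathbb ED_j)e_j\rangle+\langle(D_j-\mathbb ED_j)e_j\rangle+O_P\big(\langle(1+Y_j^2)|e_j|^2\rangle\big).$$
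By smallness and independence, the three terms are $O_P(\varepsilon)$, $O_P(\sqrt{\varepsilon/L})$ and $O_P(\varepsilon)$.

Expansion in $\beta$ gives $\Psi(\tilde\beta,\tilde z)=\Psi(\beta,\tilde z)-(\mathcal F+o_P(1))(\tilde\beta-\beta)$, and the estimated information tends to $\mathcal F$. Therefore $\hat\beta-\beta=\mathcal F^{-1}\Psi(\beta,z)+o_P(L^{-1/2})$. The central limit theorem finishes the proof. ∎

**Proof of Theorem 1(b).** Consider one pilot run. The matrix $H=N_0^{-1}\sum_{i\le N_0}X_i^\circ x_i^{\mathsf T}$ converges to $P^\circ\,\mathbb E\,xx^{\mathsf T}$, where $P^\circ$ holds the proportions of the samples set aside. This limit is invertible. Put $A=H^{-\mathsf T}$ and write $u^\mu=H(p^\mu+e^\mu)$.

Given the samples set aside, the $e^\mu$ are independent centred Gaussian vectors, with covariances uniformly $O_P(1/N_0)$. They are therefore uniformly small. Lemma 2 and the equivariance of least squares give
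$$y_i=A(x_i+\zeta_i^x),\qquad Q_i=A(K_i+\zeta_i^K)A^{\mathsf T},$$
with $(\zeta_i)$ small. Since $1=p^\mu\cdot\mathbf 1$, the regression of the constant gives $A\mathbf 1+O_P(\varepsilon)$.

Fix $k$. By smallness, the moment matrix of step 3 is within $O_P(\varepsilon)$ of the one formed from the $AK_iA^{\mathsf T}$. The kernel of the latter contains $\mathcal I_k(AKA^{\mathsf T})$, and the matrix converges to a limit whose kernel has that same dimension. So, with probability tending to one, its kernel is exactly $\mathcal I_k(AKA^{\mathsf T})$ and its other eigenvalues are bounded below.

The exact versions of the other two maps in step 3 depend continuously on $A$ and have ranks independent of $A$. Their nonzero singular values are thus bounded below as well. Thresholding at $\sqrt\varepsilon$ consequently finds the correct dimensions of $\mathcal I_k$, $\mathfrak g_k$ and $\mathfrak h_k$, and finds the spaces with error $O_P(\varepsilon)$.

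By Lemma 1, step 3 stops at a fixed degree with an approximation to $\{ADA^{-1}\}$. In the limit, the projected Gaussian matrix almost surely has distinct real eigenvalues. Step 4 therefore gives $\hat A=A+O_P(\varepsilon)$, up to the order of the columns.

Multiplying the estimates by $I+O_P(\varepsilon)$ preserves smallness and uniform smallness of their errors. So the errors of $\tilde p^\mu$ are uniformly small. Those of $(\tilde x_i,\tilde K_i)$ are small, and uniformly small if $N=O(M^2)$.

Since $\mathbb E\,xx^{\mathsf T}$ is invertible, the matching of labels between runs is correct with probability tending to one. We may thus analyse each run with the labels that bring its $\hat A$ closest to its $A$. These labels do not depend on data outside the run.

For gene $i$, Lemma 2 gives a starting value with error $O_P(M^{-1/2})$. The information for $(x_i,K_i)$ is block diagonal with first block $J_i$, and it is invertible by (A1). Lemma 3 with $L=M-n$ gives the first limit.

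For sample $\mu$, the starting regression has error
$$\langle\tilde x_i\tilde x_i^{\mathsf T}\rangle^{-1}\big\langle\tilde x_i\big[(x_i-\tilde x_i)\cdot p^\mu+\xi_i^\mu\big]\big\rangle=O_P(\varepsilon+N^{-1/2}).$$
Lemma 3 with $L=N-N_0\sim N$ gives the second limit. ∎

## V. The minimal number of samples

We now keep $M$ finite, and drop both (A1)–(A3) and the Gaussian form of the noise. The cell types are uncorrelated, $S_i=\operatorname{diag}(s_i^1,\dots,s_i^n)$, and the technical variance $s_i^0=\tau_i$ may depend on the gene.

Write $p_a$ for column $a$ of $P$, and put $p_0=p_1+\dots+p_n=\mathbf 1$. Products of vectors are taken entrywise. The variances of gene $i$ form the vector $Ws_i$, where
$$W=(p_0^2,p_1^2,\dots,p_n^2),\qquad s_i=(s_i^0,\dots,s_i^n).$$
The gene parameters are arbitrary, subject to
$$|x_i|,\ |s_i|,\ \mathbb E|\xi_i^\mu|^{16}\le B,\qquad \Sigma:=\langle x_ix_i^{\mathsf T}\rangle\succeq I/B,\qquad \Xi:=\langle s_is_i^{\mathsf T}\rangle\succeq I/B \tag{4}$$
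for some constant $B$.

**Theorem 2.** *Let $n\ge3$.*

*(a) There are an open set $\mathcal G\subset\Delta^{2n+1}$ of full measure and an estimator, using only $n$ and the data, with the following property. If $M\ge2n+1$, the first $2n+1$ samples lie in $\mathcal G$, and (4) holds, then after one relabelling of the output*
$$\max_\mu\ \mathbb E|\hat p^\mu-p^\mu|^2\le C/N .$$
*The constant depends only on $B$ and on these $2n+1$ samples.*

*(b) Let $M\le2n-1$, or let $M=2n$ and $n\ge4$. Then every open subset of $\Delta^M$ of full measure contains two matrices, not related by relabelling, that give the same law of the data for all $N>n$. The residuals can be taken Gaussian, and both sets of gene parameters satisfy (4) with $B$ independent of $N$.*

The rate in (a) is the one obtained with known gene parameters.

### Sufficiency

Until the last step of the proof we use only $m=2n+1$ samples. We also regard $p_0,\dots,p_n$ as linear forms on $\mathbb R^n$. The span $\mathcal D$ of their squares consists of the quadratic forms in which all cross terms $p_ap_b$, $1\le a<b\le n$, have the same coefficient.

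**Lemma 4.** *There is an open set $\mathcal G\subset\Delta^m$ of full measure on which the following hold.*

1. *All maximal minors of $P$ and $W$ are nonzero.*
2. *If $q\in\operatorname{col}P$ and $q^2\in\operatorname{col}W$, then $q$ is a multiple of one of $p_0,\dots,p_n$.*
3. *If $0\le a\le n$, $v\in\operatorname{col}P$ and $p_av\in\operatorname{col}W$, then $v$ is a multiple of $p_a$.*

*Proof.* Property 1 excludes only the zeros of finitely many nonzero polynomials.

Consider the forms $\ell^2-D$ and $p_a\ell-D$, with $\ell$ linear and $D\in\mathcal D$. Those of unit norm make up a semialgebraic set of dimension at most $2n$. Each vanishes on a subset of $\Delta$ of dimension at most $n-2$. The configurations on which one of them vanishes at all $m$ samples therefore have dimension at most
$$2n+m(n-2)=m(n-1)-1 .$$
Remove the closure of this set. It then suffices to prove properties 2 and 3 as statements about forms.

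If $\ell^2\in\mathcal D$, all products $\ell_a\ell_b$ with $a\ne b$ are equal. As $n\ge3$, either at most one $\ell_a$ is nonzero or all $\ell_a$ are equal. If $p_0\ell\in\mathcal D$, all sums $\ell_a+\ell_b$ with $a\neq b$ are equal, so $\ell\propto p_0$. If $p_a\ell\in\mathcal D$ with $a\ge1$, some cross term is absent. Hence all are absent, and $\ell\propto p_a$. ∎

The next lemma shows that the $n+1$ combinations of samples that cancel the means still reveal all second moments of the variances.

**Lemma 5.** *Let all maximal minors of $P$ be nonzero, and let $V=(\operatorname{col}P)^\perp$. If $\Gamma$ is symmetric and $f(t)=\sum_{\mu,\nu}\Gamma_{\mu\nu}t_\mu^2t_\nu^2$ vanishes on $V$, then $\Gamma=0$.*

*Proof.* We need an interpolation fact due to Chung and Yao [16]. Take $h\geq k$ linear forms on a $k$-dimensional space, any $k$ of them independent. A form of degree at most $h-k+1$ that vanishes wherever $k-1$ of them vanish is zero. This is trivial for $k=1$. For $k\geq 2$, induction shows that the form vanishes on each of the $h$ hyperplanes, and $h$ exceeds its degree.

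The space $V$ has dimension $n+1$, and any $n+1$ coordinates are independent on it. For $t\in V$, the gradient of $f$ lies in $V^\perp=\operatorname{col}P$. Its entries are $4t_\mu(\Gamma t^2)_\mu$. If $n$ coordinates of $t$ vanish, the gradient is a vector of $\operatorname{col}P$ with $n$ zero entries, and so it is zero.

The interpolation fact with $h=2n+1$ and $k=n+1$ now shows that each cubic $t_\mu(\Gamma t^2)_\mu$ vanishes on $V$. Hence $(\Gamma t^2)_\mu$ vanishes on $V$. By polarization, $\sum_\nu\Gamma_{\mu\nu}t_\nu t'_\nu=0$ for all $t,t'\in V$.

Every set of $n+1$ indices is the support of a vector in $V$. Choosing two such sets that meet only in $\nu$ gives $\Gamma_{\mu\nu}=0$. ∎

**Proof of Theorem 2(a).** We first reconstruct $\operatorname{col}P$ and $\operatorname{col}W$ from the exact moments, averaged over genes.

*Second moments.* These form the matrix $\Omega=P\Sigma P^{\mathsf T}+\operatorname{diag}(\bar d)$, where $\bar d=W\bar s$ and $\bar s=\langle s_i\rangle$. Split the samples other than $\mu$ into sets $I$ and $J$ of size $n$. As in Anderson and Rubin [17],
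$$(P\Sigma P^{\mathsf T})_{\mu\mu}=\Omega_{\mu J}\,\Omega_{IJ}^{-1}\,\Omega_{I\mu}.$$
This gives $\operatorname{col}P$ and $\bar d$.

*Fourth moments.* For $t\in V$ the means cancel, and
$$\langle\mathbb E(t\cdot X_i)^4\rangle=3\sum_{\mu,\nu}\Gamma_{\mu\nu}t_\mu^2t_\nu^2+\sum_\mu\kappa_\mu t_\mu^4,\qquad\Gamma=W\Xi W^{\mathsf T}.$$
Here $\kappa_\mu$ is an unknown average fourth cumulant. By Lemma 5, a linear system determines the off-diagonal entries of $\Gamma$.

*The space of variances.* The rank of $\Gamma$ is $n+1$, which is too large to fill in its diagonal by the formula above. We use instead the two known vectors $\mathbf 1,\bar d\in\operatorname{col}W$. For each set $J$ of $n-1$ samples define the linear functional
$$z_J(v)=\det\big[\,v,\ \mathbf 1,\ \bar d,\ (\Gamma_{\cdot j})_{j\in J}\,\big]_{\text{rows outside }J}.$$
The matrix has size $n+2$ and contains no diagonal entry of $\Gamma$. We claim that
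$$\operatorname{col}W=\bigcap_J\ker z_J . \tag{5}$$
Every $z_J$ vanishes on $\operatorname{col}W$, since this space has dimension $n+1$.

For the converse, let $w^j$ be row $j$ of $W$, and let $e_0,\dots,e_n$ be the standard basis. The vectors $e_0$ and $\bar s$ are independent, because $\bar s^1\ge B^{-2}$. Call $J$ *good* if the $\Xi w^j$, $j\in J$, form a basis of $\mathbb R^{n+1}$ modulo these two vectors. Any $n+1$ of the $\Xi w^j$ span $\mathbb R^{n+1}$, so every index is avoided by some good set.

Suppose that all $z_J(v)$ vanish. For good $J$, the vector $v$ then agrees outside $J$ with some $v_J\in\operatorname{col}W$. If two good sets differ by one exchange, their vectors $v_J$ agree on $n+1$ rows and hence coincide. Any two bases are connected by single exchanges, so all the $v_J$ coincide. Their common value agrees with $v$ at every index. This proves (5).

*Stability.* Apply these operations to the empirical moments. Use the top $n$ eigenvectors for $\operatorname{col}P$, least squares for the linear system, and the bottom $n+1$ right singular vectors for (5).

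Each operation is smooth near the exact moments, since the relevant ranks have just been determined. For fixed $P$, the exact moments allowed by (4) lie in a compact set on which these ranks are constant. Let $\delta$ be the error in the second and fourth moments. Then both subspaces are found with error at most $C\delta$ when $\delta$ is small. Independence and (4) give $\mathbb E\delta^4\le C/N^2$.

*The columns.* For unit vectors $q$ put
$$g(q)=\operatorname{dist}(q,\operatorname{col}P)+\operatorname{dist}(q^2,\operatorname{col}W).$$
By property 2 of Lemma 4, the zeros of $g$ are $\pm p_a/|p_a|$ for $0\le a\le n$. By property 3, $g$ grows linearly away from each zero. Compactness gives $g(q)\ge c\operatorname{dist}(q,\{g=0\})$.

Let $\hat g$ be the empirical version of $g$, and put $q_0=p_0/|p_0|$. Choose unit vectors $q_1,\dots,q_n$ that minimize $\sum_{a\geq1}\hat g(q_a)$ subject to $|q_a\pm q_b|\ge N^{-1/4}$ for $0\le a<b\le n$. For large $N$ the normalized true columns are admissible. So each $q_a$ is within $C\delta$ of a zero of $g$.

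If $\delta\le c'N^{-1/4}$ with $c'$ small, the constraints force these zeros onto distinct lines, none of them the line of $p_0$. Scale the $q_a$ by the coefficients of the least squares fit of $\mathbf 1$. This gives $P$, up to relabelling, with error at most $C\delta$. The event $\delta>c'N^{-1/4}$ has probability at most $C/N$.

*Further samples.* From $P$ and $P\Sigma P^{\mathsf T}$ we obtain $\Sigma$ with error $C\delta$. The cross moments of any further sample $\mu$ with the first $m$ samples equal $P\Sigma p^\mu$. Their empirical versions have mean squared error at most $C/N$, uniformly in $\mu$. Solve for $p^\mu$ by least squares.

Finally, project all estimates onto $\Delta$, and output an arbitrary point of $\Delta$ if a step is undefined. Errors are then bounded, so the exceptional event contributes at most $C/N$. Small $N$ is absorbed in $C$. ∎

### Necessity

**Proof of Theorem 2(b).** Consider the $M$ equations
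$$q^2=W\lambda,\qquad q=p_1+\sum_{b\ge2}\gamma_bp_b, \tag{6}$$
in the $2n$ unknowns $(\gamma,\lambda)$. They have the trivial solution $(0,e_1)$. Any nearby solution with $\gamma\ne0$ gives new proportions
$$P'=\big(q,(1-\gamma_2)p_2,\dots,(1-\gamma_n)p_n\big).$$
Here $P'=PA$ and $W'=WA'$, with $A$ and $A'$ close to the identity. Choose gene parameters with entries in $[1,2]$ that satisfy (4), and put $x_i'=A^{-1}x_i$ and $s_i'=A'^{-1}s_i$. These are positive and satisfy (4) with a larger $B$. They give the same means and variances, and so the same Gaussian law. It remains to find suitable solutions of (6).

*The case $M\le2n-1$.* Suppose first that $M\geq n+1$. At the trivial solution, the Jacobian of (6) has columns $2p_1p_b$ for $b\geq 2$ and $-p_a^2$ for $0\le a\le n$. These $2n$ forms are independent, so the Jacobian has rank $M$ for generic $P$. The nearby solutions then form a manifold of positive dimension. Since $W$ is injective, the nontrivial ones have $\gamma\ne0$.

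Thus $P'$ can be taken arbitrarily close to $P$, and so inside the given open set. It differs from $P$ in every row. As the entries of a generic row are distinct, no row of $P'$ is a relabelling of the corresponding row of $P$. For $M\le n$, append samples, apply this argument, and delete them again.

*The case $M=2n$, $n\ge4$.* Fix a small $\eta>0$, and put
$$h=p_2+p_3,\qquad q=p_1+\eta h,\qquad\lambda=e_1+(\eta/8)e_0 .$$
Then (6) says that every sample lies on the quadric
$$Q:=2p_1h+\eta h^2-p_0^2/8=0 .$$
This quadric has a smooth patch in the interior of $\Delta$, near $p_1=h=1/4$. The form $Q$ has rank three and is therefore irreducible. So any quadratic form that vanishes on the patch is a multiple of $Q$.

We check that $q\ell\in\mathcal D$ forces $\ell=0$. For $b\ge4$, the cross terms $(1,b)$ and $(2,b)$ have coefficients $\ell_b$ and $\eta\ell_b$. So $\ell_b=0$, and all cross terms vanish. The remaining conditions are
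$$\ell_2+\eta\ell_1=\ell_3+\eta\ell_1=\ell_2+\ell_3=0,$$
and these give $\ell=0$.

Since $\eta Q-q^2\in\mathcal D$, it follows that the $2n$ forms $qp_b$ ($b\ge2$) and $p_a^2$ ($0\le a\le n$) are independent modulo $Q$. We can therefore choose $2n$ samples on the patch at which the Jacobian of (6) is invertible. By the implicit function theorem, a solution with $\gamma\ne0$ persists on an open set of matrices $P$ and depends smoothly on $P$.

Restrict to an open part of this set on which $P$ has full rank and the vectors $p_1p_b$ ($b\ge2$) and $p_a^2$ ($0\le a\le n$) are independent. There $P'=PA$ is not a relabelling of $P$, because $A$ is not a permutation matrix.

Moreover, $P$ arises from $P'$ by the same construction, with $\gamma_b'=-\gamma_b/(1-\gamma_b)$. The Jacobian of that system has columns $2p_1p_b'$ and $-W'$, and it is invertible. So $P\mapsto P'$ has a smooth local inverse. Every set of full measure therefore contains both $P$ and $P'$ for some $P$. ∎

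## VI. Outlook

Biological fluctuations can do the work that is usually assigned to a reference or a prior. Under (A1)–(A3) and without marker genes, they do so exactly when no shear preserves the relations among the covariances. In that case they recover the full accuracy of reference-based deconvolution. For $n\geq4$ uncorrelated cell types with gene-specific technical noise, the necessary condition $M>n$ of [1] is replaced by the exact condition $M>2n$. For $n=3$ our results leave the threshold at six or seven samples.

The results are asymptotic, and they concern a fixed noise level rather than the variance proportional to $N$ used in the calculation of [1]. The constants may be large when the proportions vary little, and we have not tested the algorithms on experimental data. Co-regulation is the main effect left out. Theorem 2(a) uses independence between genes only to bound the errors of empirical moments, so it holds equally for independent modules of bounded size. Fluctuations shared by a finite fraction of all genes would need a different argument.
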